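\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}

\title{Sampling From the Wasserstein Barycenter of Two\\ Log-Concave Measures to Any Relative Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
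\noindent
We give an efficient polynomial-time approximation scheme for quadratic optimal transport between two arbitrary log-concave measures. For measures in a ball of radius $R$ in $\RR^d$, it estimates their Wasserstein distance and samples from an approximate barycenter, up to a factor $1+\varepsilon$ and an additive error $\delta$, in time $f(\varepsilon)\,\mathrm{poly}(d,R/\delta)$. The factor applies to the distance itself, however small it is. The degree of the polynomial is universal, and no smoothness or strong convexity is assumed, so that convex bodies are covered. The scheme rests on a structure theorem: a greedy coupling of two reverse heat flows, made of transport problems with condition number $K$, is optimal up to a factor that tends to one as $K\to\infty$, uniformly in the dimension and in the measures. If log-concavity is replaced by a Poincar\'e inequality, the problem becomes NP-hard, even for product measures.
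\end{abstract}

\section{Introduction}

The Wasserstein barycenter of Agueh and Carlier (2011) averages probability measures by displacing their mass. Most algorithms compute it on a discretization, whose size is exponential in the dimension. Daaloul, Le Gouic, Liandrat and Tournus (2021) proposed to sample from the barycenter instead, so as to inherit the good behavior of Monte Carlo methods in high dimension. They designed a particle method, bounded the error of the approximate minimizers of its objective, and left its convergence open. Their program raises a basic question. When the input measures can be sampled in polynomial time, can their barycenter be sampled in polynomial time?

The first case to understand is that of two log-concave measures $\mu,\nu$, for instance the uniform measures on two convex bodies. Sampling from their barycenter amounts to sampling from the coupling that attains
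\[
W_2^2(\mu,\nu)=\min\big\{\E|X-Y|^2 : X\sim\mu,\ Y\sim\nu\big\}.
\]
Since Dyer, Frieze and Kannan (1991), we know how to sample from a convex body and how to compute its volume up to a factor $1+\varepsilon$ in polynomial time. The same holds for log-concave functions (Lov\'asz and Vempala, 2006). We seek a multiplicative guarantee for $W_2$. The distinction with an additive guarantee matters. Two isotropic measures have size $\sqrt d$, but their distance may be $1$ or $d^{-10}$. A sampler with error $\varepsilon\sqrt d$ would then be less accurate than one that returns a point of $\mu$.

The usual methods do not give such a guarantee. Replacing the measures by samples suffers from the curse of dimensionality (Chewi, Niles-Weed and Rigollet, 2024), and the rates of Divol, Niles-Weed and Pooladian (2022) for well-conditioned log-concave measures still require exponentially many samples. Sinkhorn's algorithm can be run without discretization, each iteration being a log-concave integration problem. These problems are nested, so the cost is exponential in the number of iterations, and the known bounds on this number grow as the regularization vanishes.

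Diffusions provide couplings that are easier to simulate. Eldan, Mikulincer and Zhai (2020) bound Wasserstein distances with the stochastic localization of Eldan (2013). Chewi, Eichinger and Pooladian (2026) prove that, under a regularity assumption, two reverse heat flows started from the same Gaussian point give a coupling that is optimal up to a logarithmic factor. On the negative side, barycenters of many discrete measures are NP-hard to approximate (Altschuler and Boix-Adser\`a, 2022), and transport from a product measure is \#P-hard to solve exactly (Ta\c{s}kesen et al., 2023).

\paragraph{Contributions.}
We show that optimal transport between any two log-concave measures can be solved up to a factor $1+\varepsilon$, in polynomial time with a degree that does not depend on $\varepsilon$ (Theorem~\ref{thm:main}). This gives approximation schemes for the Wasserstein distance and for sampling from the barycenter (Corollary~\ref{cor:bary}).

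The main step is geometric. Cut the range of noise levels of the heat flow into blocks of ratio $K$, and couple the two reverse diffusions optimally within each block, ignoring all finer scales. We prove that the result is optimal up to a factor $1+O(\sqrt{\log\log K/\log K})$, whatever the dimension and the number of blocks (Theorem~\ref{thm:structure}). Each block is a well-conditioned problem, which we solve to relative accuracy with a bounded number of elementary operations.

Finally, no such scheme exists under a Poincar\'e inequality alone, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition~\ref{prop:hard}). Being easy to sample is therefore not enough.

\paragraph{Organization.}
Section~\ref{sec:bary} recalls facts on barycenters. Section~\ref{sec:scheme} states the results and defines the coupling, and Section~\ref{sec:impl} turns it into an algorithm. Section~\ref{sec:concl} lists what remains open. Standard tools are gathered in Appendix~\ref{app:tools} and the proofs in Appendix~\ref{app:proofs}.

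\paragraph{Notation.}
We identify measures with their densities and write $\cN_t$ for the centered Gaussian measure with covariance $tI$. The Euclidean and Hilbert--Schmidt norms are denoted by $|\cdot|$, and $\|A\|=(\E|A|^2)^{1/2}$ for a random vector $A$. Relative entropy, differential entropy and mutual information are $\KL(\cdot\,|\,\cdot)$, $h$ and $I(\cdot\,;\cdot)$. We put $\mmse(v\mid\cG)=\|v-\E[v\mid\cG]\|^2$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\section{Wasserstein barycenters}\label{sec:bary}

A barycenter $b$ of $\mu_1,\dots,\mu_n$, with positive weights $\lambda_i$ of sum one, is a minimizer of
\[
\cB(\rho)=\sum\lambda_iW_2^2(\mu_i,\rho).
\]
We write $\sigma^2=\cB(b)$. By the triangle inequality, $\sqrt{\cB}$ is $1$-Lipschitz for $W_2$. The number $\sigma^2$ is also the minimum, over the couplings $\gamma$ of the $\mu_i$, of the multimarginal functional
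\[
G(\gamma)=\int\sum\lambda_i|x_i-\bar x|^2\,d\gamma=\frac12\int\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2\,d\gamma,
\qquad \bar x=\sum\lambda_ix_i,
\]
and $b$ is the law of $\bar x$ under an optimal $\gamma$ (Agueh and Carlier, 2011). For $n=2$, this gives $\sigma^2=\lambda_1\lambda_2W_2^2(\mu_1,\mu_2)$.

A variance inequality with constant $k>0$ is the property that $kW_2^2(\rho,b)\le\cB(\rho)-\cB(b)$ for all $\rho$. As in Daaloul et al.\ (2021), it converts a bound on the objective into a bound on the distance to $b$.

\section{Sampling scale by scale}\label{sec:scheme}

\subsection{Definition of the problem}

We use the standard model of log-concave sampling. Each input has a density proportional to $e^{-U}\mathbf 1_\Omega$. Here $\Omega\subset B(0,R)$ is a convex body containing a given ball of radius $r_0$, and $U$ is convex and $L_0$-Lipschitz. We can test membership in $\Omega$ and evaluate $U$. Running time counts these queries, arithmetic operations, and uniform or Gaussian draws. The notation $\mathrm{poly}$ stands for a universal polynomial, in which we omit the arguments $\log(R/r_0)$ and $\log(2+L_0R)$.

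Bounded support is only a normalization. A log-concave measure with second moment $R^2$ is within distance $\delta$ of its restriction to a ball of radius $CR\log(2+R/\delta)$.

\begin{theorem}\label{thm:main}
There are a function $f$ and a randomized algorithm with the following property. Let $\mu,\nu$ be log-concave measures as above, $0<\varepsilon\le1$ and $0<\delta\le R/2$. Given a point $X\sim\mu$, the algorithm returns a point $\hat Y$ in expected time $f(\varepsilon)\,\mathrm{poly}(d,R/\delta)$. On an extension of the probability space there is $Y\sim\nu$ such that
\[
\|X-Y\|\le(1+\varepsilon)W_2(\mu,\nu)+\delta
\qquad\text{and}\qquad
\|\hat Y-Y\|\le\varepsilon W_2(\mu,\nu)+\delta .
\]
\end{theorem}

The guarantee is purely multiplicative as soon as $W_2(\mu,\nu)/R$ is at least an inverse polynomial of $d$. The algorithm uses the measures only through approximations of the scores $\nabla\log(\mu*\cN_t)$ and $\nabla\log(\nu*\cN_t)$, which are the objects that diffusion models learn. It evaluates the second score at most $f(\varepsilon)\log(dR/\delta)$ times.

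\begin{corollary}\label{cor:bary}
For log-concave inputs, each of the following tasks can be carried out in expected time $f(\varepsilon)\,\mathrm{poly}(n,d,R/\delta)$.
\begin{enumerate}
\item[(i)] Estimate $W_2(\mu_1,\mu_2)$ with error at most $\varepsilon W_2(\mu_1,\mu_2)+\delta$, with probability at least $2/3$.
\item[(ii)] For $n=2$ and any weights, sample from a measure $\hat b$ with $\cB(\hat b)^{1/2}\le(1+\varepsilon)\sigma+\delta$. Under a variance inequality, $kW_2^2(\hat b,b)\le(\varepsilon\sigma+\delta)(3\sigma+\delta)$.
\item[(iii)] For any $n$, sample a tuple $(\hat Y_i)$ such that $\big(\sum\lambda_i\|\hat Y_i-Y_i\|^2\big)^{1/2}\le\varepsilon\sigma+\delta$, where the law $\gamma$ of $(Y_i)$ is a coupling of the $\mu_i$ with $G(\gamma)^{1/2}\le(\sqrt2+\varepsilon)\sigma+\delta$.
\end{enumerate}
\end{corollary}

The assumption that Daaloul et al.\ (2021) place on each marginal is a Poincar\'e inequality. It cannot replace log-concavity in Corollary~\ref{cor:bary}. Call a measure on $[-1,2]^d$ a \emph{block product} if its coordinates split into independent groups whose laws come from a fixed finite list of smooth positive densities on closed cubes. Two block products may use different groupings. They are trivial to sample, their scores are integrals in bounded dimension, and they satisfy Poincar\'e and logarithmic Sobolev inequalities with constants independent of $d$.

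\begin{proposition}\label{prop:hard}
There are such a list and a constant $\varepsilon_0>0$ for which it is NP-hard to approximate the distance $W_2$ between two block products within a factor $1+\varepsilon_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples from a measure $\hat b$ with $\cB(\hat b)^{1/2}\le(1+\varepsilon_0)\sigma$ for all such pairs with equal weights. Both statements hold for instances with $W_2\ge1$.
\end{proposition}

\subsection{Coupling scheme}

Write $\mu_t=\mu*\cN_t=e^{-U_t}$ and $\nu_t=\nu*\cN_t=e^{-V_t}$. Let $X_t=X+B_t$, where $B$ is a Brownian motion independent of $X\sim\mu$. For $s<t$, let $P^x_{s,t}$ be the law of the increment $X_s-X_t$ given $X_t=x$, and define $Q^y_{s,t}$ in the same way from $\nu$:
\[
P^x_{s,t}(a)=e^{U_t(x)-U_s(x+a)}\cN_{t-s}(a),\qquad
Q^y_{s,t}(a)=e^{V_t(y)-V_s(y+a)}\cN_{t-s}(a).
\]
However rough $\mu$ and $\nu$ are, the potentials of these two measures have Hessians between $\frac1{t-s}I$ and $\frac{t/s}{t-s}I$.

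Fix a ratio $K>1$, a top scale $t_*$ and an integer $N$. Draw $\log t_0$ uniformly in $[\log t_*,\log(Kt_*)]$, and put $t_k=t_0K^{-k}$ and $\TT=\{t_0,\dots,t_N\}$. This random shift plays the same role as in the approximation schemes of Arora (1998). For $t\in\TT$ we always write $s=t/K$. Let $T_t^{x,y}$ be the Brenier map from $P^x_{s,t}$ to $Q^y_{s,t}$. Let $Y_{t_0}$ be the image of $X_{t_0}$ by the Brenier map from $\mu_{t_0}$ to $\nu_{t_0}$, and set
\begin{equation}\label{eq:chain}
Y_s=Y_t+T_t^{X_t,Y_t}(X_s-X_t),\qquad t=t_0,\dots,t_{N-1}.
\end{equation}
Given $t_0$, we have $Y_t\sim\nu_t$ for each $t\in\TT$. We measure the cost of a step on a slightly longer block, by
\[
c_t(x,y)=W_2^2\big(P^x_{s/2,t},Q^y_{s/2,t}\big).
\]

\begin{theorem}\label{thm:structure}
Let $\mu,\nu$ be log-concave and supported in $B(0,R)$. Suppose that $K$ exceeds a universal constant and that $t_*\ge4KR^2$. Put $\ell=\sqrt{\log\log K/\log K}$. Then, for every $N$,
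\[
\Big(\E\sum_{t\in\TT}c_t(X_t,Y_t)\Big)^{1/2}\le(1+C\ell)\,W_2(\mu,\nu)
\]
and
\[
\|X_{t_N}-Y_{t_N}\|\le(1+C\ell)\,W_2(\mu,\nu)+\frac{CR^2}{\sqrt{t_*}}.
\]
\end{theorem}

We do not show that the greedy coupling stays close to the optimal one, and nearly optimal couplings can be far apart. The difficulty is to show that a different choice at a coarse scale does not make the finer scales more expensive. Moreover, all errors must be bounded in terms of $W_2(\mu,\nu)$ alone, although the noise in a block has size $\sqrt{td}$. The proof uses the Bregman divergence of $V_t$ for the first point and identities for Gaussian channels for the second.

\section{Implementation}\label{sec:impl}

The maps in \eqref{eq:chain} are not explicit. We approximate them with an error proportional to the cost of the block.

\paragraph{One block.}
We call \emph{elementary operation} a linear combination of two vectors, an evaluation of some $\nabla U_r$ or $\nabla V_r$, or a draw of finitely many points of a stationary Langevin path. The potential of such a path will always be a quadratic function, possibly added to an affine reparametrization of some $U_r$.

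\begin{proposition}\label{prop:block}
Let $K\ge8$, $0<\beta\le1$, $t=Ks$ and $x,y\in\RR^d$. Condition on $X_t=x$ and put $A=X_s-x$. From the path $(X_r)_{s/2\le r\le t}$ one can compute, with $C(K,\beta)$ elementary operations, a random vector $\hat u$ whose error $\zeta=\hat u-(T_t^{x,y}(A)-A)$ satisfies
\[
\E\zeta=0,\qquad \E|\zeta|^2\le\beta\,c_t(x,y).
\]
In units where $s=1$, the coefficients, the lengths of the Langevin paths, and the Hessians of their potentials and their inverses are bounded by $C(K,\beta)$. The scores are evaluated at levels $r\in[1/2,K]$.
\end{proposition}

The vector $\hat u$ comes from a bounded number of Sinkhorn iterations. Two devices make the error relative. The entropic problem is posed between a less noisy version of $P^x_{s,t}$ and $Q^y_{s,t}$, which removes its bias when $P^x_{s,t}=Q^y_{s,t}$. The nested Monte Carlo computations use the Sinkhorn iterates of that case as control variates.

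\paragraph{Proposed algorithm.}
Given $X$, proceed as follows.
\begin{enumerate}
\item Draw $t_0$, and the path $X_t=X+B_t$ at the finitely many times where it is needed.
\item Set $\hat Y_{t_0}=X_{t_0}+t_0\big(\nabla U_{t_0}(0)-\nabla V_{t_0}(0)\big)$.
\item For $t=t_0,\dots,t_{N-1}$, compute $\hat u$ from Proposition~\ref{prop:block} with $(x,y)=(X_t,\hat Y_t)$, and set $\hat Y_s=\hat Y_t+(X_s-X_t)+\hat u$.
\item Return the projection $\hat Y$ of $\hat Y_{t_N}$ onto $B(0,R)$.
\end{enumerate}
The next result shows that the relative errors of the blocks do not accumulate. Let $\cG_t$ be generated by $t_0$, by $(X_r)_{r\ge t}$ and by the randomness used to compute $\hat Y_t$.

\begin{proposition}\label{prop:stab}
In the setting of Theorem~\ref{thm:structure}, let $\beta\le1/16$ and $\delta'\ge0$. Suppose that $\hat Y_s=\hat Y_t+T_t^{X_t,\hat Y_t}(X_s-X_t)+\zeta_t$, where, for every value of $t_0$,
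\[
\big\|\E[\zeta_t\mid\cG_t]\big\|\le\delta',\qquad
\E|\zeta_t|^2\le\beta\,\E c_t(X_t,\hat Y_t)+\delta'^2 .
\]
Then $\max_k\|\hat Y_{t_k}-Y_{t_k}\|\le C\big(\|\hat Y_{t_0}-Y_{t_0}\|+\sqrt\beta\,W_2(\mu,\nu)+N\delta'\big)$.
\end{proposition}

\paragraph{Numerical details.}
The vector $x-t\nabla U_t(x)$ is the mean of the log-concave density proportional to $\mu\,e^{-|\cdot-x|^2/2t}$. By Lov\'asz and Vempala (2006), this density can be sampled within total variation distance $\delta''$ in time polynomial in $d$, $\log(1/\delta'')$ and $\log(2+(|x|+R)R/t)$. Averaging samples gives the score with any prescribed mean-square error, at a cost polynomial in the inverse of that error.

Langevin paths are simulated by the Euler scheme. For a smooth and strongly convex potential, and gradients known up to $\delta''$ in $L^2$, the synchronous coupling gives an error of order $\delta''$ in $L^2$. This requires steps of order $\delta''^2/d$ and a burn-in time logarithmic in $d$, $1/\delta''$ and the size of the initial gradient (Dalalyan and Karagulyan, 2019).

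\section{Conclusion}\label{sec:concl}

For two log-concave measures, sampling does remove the curse of dimensionality from optimal transport and from the barycenter problem, at every relative accuracy. Under a Poincar\'e inequality alone it does not.

The result has clear limits. The function $f$ given by the proof is an iterated exponential, so the algorithm is not practical. Whether the time can be made polynomial in $1/\varepsilon$ is open. For three or more marginals we only approximate the minimum of $G$ within a factor $2+\varepsilon$. Finally, our algorithm is not the particle method of Daaloul et al.\ (2021), and we prove nothing about the convergence of that method.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43.
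\item Altschuler, J. and Boix-Adser\`a, E. (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4.
\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.
\item Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45.
\item Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.
\item Chewi, S., Eichinger, K. and Pooladian, A.-A. (2026). Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383.
\item Chewi, S., Niles-Weed, J. and Rigollet, P. (2024). Statistical optimal transport. arXiv:2407.18163.
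\item Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361.
\item Chiarini, A., Conforti, G., Greco, G. and Tamanini, L. (2024). A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. Preprint.
\item Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161.
\item Daaloul, C., Le Gouic, T., Liandrat, J. and Tournus, M. (2021). Sampling from the Wasserstein barycenter. arXiv:2105.01706.
\item Dalalyan, A. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129.
\item Divol, V., Niles-Weed, J. and Pooladian, A.-A. (2022). Optimal transport map estimation in general function spaces. arXiv:2212.03722.
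\item Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38.
\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.
\item Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54.
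\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\item L\'eger, F. (2021). A gradient descent perspective on Sinkhorn. \emph{Appl. Math. Optim.} 84.
\item Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.
\item Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes.
\item Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. \emph{C. R. Math.} 356.
\item Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. \emph{NeurIPS}.
\item Ta\c{s}kesen, B., Shafieezadeh-Abadeh, S., Kuhn, D. and Natarajan, K. (2023). Discrete optimal transport with independent marginals is \#P-hard. \emph{SIAM J. Optim.} 33.
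\end{list}}

\appendix

\section{Heat flow, entropy and Gaussian channels}\label{app:tools}

\paragraph{Heat flow.}
If $\nu$ is log-concave, then $0\preceq\nabla^2V_t\preceq I/t$. The Bregman divergence $D_t(z,y)=V_t(z)-V_t(y)-\nabla V_t(y)\cdot(z-y)$ therefore satisfies
\begin{equation}\label{eq:coco}
\frac t2|\nabla V_t(z)-\nabla V_t(y)|^2\le D_t(z,y)\le\frac{|z-y|^2}{2t}.
\end{equation}
If $A\sim Q^y_{r,t}$, then differentiating the convolution gives Tweedie's identities
\begin{equation}\label{eq:tweedie}
\E A=-(t-r)\nabla V_t(y),\qquad \E\nabla V_r(y+A)=\nabla V_t(y).
\end{equation}
The same holds for $\mu$. For $r<u<t$, the Brownian bridge decomposition reads
\begin{equation}\label{eq:bridge}
X_u-X_t=\alpha(X_r-X_t)+\sqrt{\alpha(u-r)}\,\xi,\qquad\alpha=\frac{t-u}{t-r},
\end{equation}
where $\xi\sim\cN_1$ is a function of $B$ that is independent of the values of $B$ outside $(r,t)$. Applying it to both measures, and using the joint convexity of relative entropy, we get
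\begin{equation}\label{eq:smooth}
W_2(P^x_{u,t},Q^y_{u,t})\le W_2(P^x_{r,t},Q^y_{r,t}),\qquad
\KL(P^x_{u,t}\,|\,Q^y_{u,t})\le\frac{W_2^2(P^x_{r,t},Q^y_{r,t})}{2(u-r)}.
\end{equation}

\paragraph{Transport inequalities.}
Let $\pi=e^{-F}$, with $F$ convex and $\nabla F$ Lipschitz. Let $Y\sim\pi$ and $Z\sim\rho$ be square integrable images of one absolutely continuous, square integrable random vector by gradients of convex functions. We call $(Z,Y)$ a \emph{monotone pair}. The optimal coupling is an example. Then
\begin{equation}\label{eq:bregtal}
\E\big[F(Z)-F(Y)-\nabla F(Y)\cdot(Z-Y)\big]\le\KL(\rho\,|\,\pi).
\end{equation}
This is a variant of an inequality of Cordero-Erausquin (2002). To prove it, recall that the entropy of $Y^\theta=(1-\theta)Y+\theta Z$ is concave in $\theta$ (Ambrosio, Gigli and Savar\'e, 2008, Proposition 9.3.9). Hence
\[
0\le\theta^{-1}\KL(\law Y^\theta\,|\,\pi)\le h(Y)-h(Z)+\theta^{-1}\E[F(Y^\theta)-F(Y)],
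\]
and we let $\theta\to0$.

If $\nabla^2F\succeq I/t$, then \eqref{eq:bregtal} gives Talagrand's inequality $W_2^2(\rho,\pi)\le2t\KL(\rho\,|\,\pi)$, and the covariance of $\pi$ is at most $tI$ (Brascamp and Lieb, 1976).

Caffarelli's theorem states that the Brenier map from $e^{-F}$ to $e^{-\tilde F}$ is $\sqrt{a/\tilde a}$-Lipschitz if $\nabla^2F\preceq aI$ and $\nabla^2\tilde F\succeq\tilde aI$ (Caffarelli, 2000; Chewi and Pooladian, 2023). Thus $T_t^{x,y}=\nabla\varphi$ is $\sqrt K$-Lipschitz, and $\varphi(a)+\varphi^*(a')-a\cdot a'\ge|a'-\nabla\varphi(a)|^2/(2\sqrt K)$. Taking expectations as in Gigli (2011), every coupling $(A,A')$ of $P=P^x_{s,t}$ and $Q=Q^y_{s,t}$ satisfies
\begin{equation}\label{eq:gigli}
\|A'-T_t^{x,y}(A)\|^2\le\sqrt K\,\big(\|A-A'\|^2-W_2^2(P,Q)\big).
\end{equation}

\paragraph{Gaussian channels.}
Let $(X,v)$ be a bounded pair of random vectors, and let $\Xi_b=bv+B'_b$ for an independent Brownian motion $B'$. If $(v,\cG)$ is independent of $B'$, the identity of Guo, Shamai and Verd\'u (2005) gives
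\begin{equation}\label{eq:immse}
I(v;\Xi_b\mid\cG)=\frac12\int_0^b\mmse(v\mid\cG,\Xi_{b'})\,db'\ \ge\ \frac b2\mmse(v\mid\cG,\Xi_b).
\end{equation}
If $(A,v,\cG)$ is independent of $B'$, the chain rule then gives
\begin{equation}\label{eq:immse2}
I(A;\Xi_b\mid\cG)=\frac12\int_0^b\big[\mmse(v\mid\cG,\Xi_{b'})-\mmse(v\mid\cG,A,\Xi_{b'})\big]\,db'.
\end{equation}

For a $2\times2$ matrix $S\succeq0$, let $m(S)$ be the mmse of $v$ given $(S^{1/2}\otimes I)(X,v)$ plus a standard Gaussian vector. We call $S$ the \emph{precision} of the observation. Precisions add for observations with independent noises, and $m$ is nonincreasing for the semidefinite order.

Let $\Gamma_{vv}$ and $\Gamma_{Xv}$ be the conditional covariance matrices at precision $\diag(a,b)$. By the filtering equations, the conditional means of $v$ and $X$ are martingales in $b$, driven by one Brownian motion, with coefficients $\Gamma_{vv}$ and $\Gamma_{Xv}$. The same equations in $a$ and in $b$ give
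\begin{equation}\label{eq:deriv}
-\partial_a\,m(\diag(a,b))=\E|\Gamma_{Xv}|^2,\qquad-\partial_b\,m(\diag(a,b))=\E|\Gamma_{vv}|^2 .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:structure}}

\paragraph{Notation.}
Translating $\mu$ or $\nu$ translates the corresponding chain and leaves the increments unchanged. The squared distance between the means contributes equally to $W_2^2(\mu,\nu)$ and to $\|X_{t_N}-Y_{t_N}\|^2$. We may thus assume that both measures are centered and supported in $B(0,2R)$.

Let $(X,Z)$ be an optimal coupling of $\mu$ and $\nu$, independent of $B$, $B'$ and $t_0$. Put
\[
v=Z-X,\qquad W=\|v\|,\qquad Z_r=Z+B_r,\qquad v_r=\E[v\mid X_r],\qquad\eta=(\log K)^{-2}.
\]
In this subsection $\E$ and $\|\cdot\|$ are conditional on $t_0$, and $\Av[q_t]$ is the expectation over $t_0$ of $\sum_{t\in\TT}q_t$. Let $\cF_t=\sigma(X_u:u\in\TT,\ u\ge t)$. The vector $Y_t$ is $\cF_t$-measurable. Define
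\[
w_t=\nabla U_t(X_t)-\nabla V_t(Y_t),\qquad\Delta_t=(Y_s-Y_t)-(X_s-X_t).
\]
By \eqref{eq:tweedie} and \eqref{eq:smooth},
\begin{equation}\label{eq:mart}
\E[w_s\mid\cF_t]=w_t,\qquad\E[\Delta_t\mid\cF_t]=(t-s)w_t,\qquad\|\Delta_t\|^2\le\E c_t(X_t,Y_t).
\end{equation}

To compare the chain with the optimal coupling at scale $t\in\TT$, we reveal a little of $v$ through Gaussian noise. This idea is taken from the measure decompositions of Eldan (2020) and El Alaoui and Montanari (2022). Put
\[
r=\eta t,\qquad\Xi=\Xi_{\eta/t},\qquad\cH=\sigma(\cF_t,\Xi),\qquad M=\E[v\mid\cH],\qquad\bar Z=X_t+M.
\]
For functions of $X$, $Z$ and $(B_u)_{u\le t}$, conditioning on $\cH$ is the same as conditioning on $(X_t,\Xi)$. The central quantity is
\[
\Theta_t=\E\KL\big(\law(Z_r-\bar Z\mid\cH)\,\big|\,Q^{\bar Z}_{r,t}\big)+\E D_t(\bar Z,Y_t).
\]
Its first term measures how far the optimal coupling is from following the reverse diffusion of $\nu$ started at $\bar Z$. Its second term measures the effect of starting at $Y_t$ instead. Finally, let
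\[
\theta^2=\Av[t\Theta_t],\qquad\mathsf a^2=\Av[t^2\|w_t\|^2],\qquad\mathsf c^2=\Av[\E c_t(X_t,Y_t)],\qquad\mathsf p=\big|\Av[t\,\E\,w_t\cdot v]\big| .
\]

\subsubsection{Main result}

We prove a closed system of inequalities between these four numbers. It relies on two tools. The first is a one-step estimate, valid for any log-concave $\nu$.

\begin{lemma}\label{lem:step}
Let $0\le u<t$ and $y,z\in\RR^d$. If $u=0$, assume that $\nabla V_0$ is Lipschitz. Let $(A',A)$ be a monotone pair with $A'\sim\rho$ and $A\sim Q^y_{u,t}$. Then
\[
\E D_u(z+A',y+A)+\frac{\|A'-A\|^2}{2(t-u)}\le\KL(\rho\,|\,Q^z_{u,t})+D_t(z,y).
\]
If $\rho=Q^z_{u,t}$, then also $\|(z+A')-(y+A)\|\le|z-y|$.
\end{lemma}

The second says that little of $v$ is learned near the random ends of the blocks.

\begin{lemma}\label{lem:avg}
If $S'\preceq\lambda S$ with $\lambda\ge1$, then $\Av\big[(m(S/t)-m(S'/t))_+\big]\le W^2\log\lambda/\log K$.
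\end{lemma}

The system consists of the next three lemmas.

\begin{lemma}\label{lem:theta}
$\theta^2\le C\ell^2W^2+\mathsf p$.
\end{lemma}

\begin{lemma}\label{lem:cost}
$\mathsf c\le(1+C\ell)W+C\theta$ and $\mathsf a\le C(\ell W+\theta)$.
\end{lemma}

\begin{lemma}\label{lem:pair}
$\mathsf p\le C\ell W\mathsf a+C\ell^2W\mathsf c$.
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Put $e=z-y$ and $\tau=t-u$. Apply \eqref{eq:bregtal} to $z+A'$ and $y+A$. The potential of the second vector is $V_u+|\cdot-y|^2/2\tau$, up to a constant. Comparing the explicit densities of $Q^y_{u,t}$ and $Q^z_{u,t}$, we find
\[
\E D_u(z+A',y+A)+\frac{\|e+A'-A\|^2}{2\tau}\le\KL(\rho\,|\,Q^z_{u,t})+\frac{|e|^2+2e\cdot\E A'}{2\tau}+V_t(z)-V_t(y).
\]
Expanding the square and using $\E A=-\tau\nabla V_t(y)$ gives the first claim. If $\rho=Q^z_{u,t}$, then $\E A'=-\tau\nabla V_t(z)$ and the right-hand side equals $|e|^2/2\tau-D_t(y,z)$. This gives the second claim.
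\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:avg}}]
For any deterministic function $q\ge0$, the choice of $t_0$ gives
\begin{equation}\label{eq:shift}
\Av[q(t)]\le\frac1{\log K}\int_0^\infty q(t)\frac{dt}t .
\end{equation}
The summand is at most $q(t)=m(S/t)-m(\lambda S/t)$. The function $t\mapsto m(S/t)$ is nondecreasing with values in $[0,W^2]$, so the integral is at most $W^2\log\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:theta}}]
\textbf{(Step 1. The chain.)} We claim that $\E D_t(X_t,Y_t)\le\KL(\mu_t\,|\,\nu_t)$ for $t\in\TT$. At $t_0$ this is \eqref{eq:bregtal}. Lemma~\ref{lem:step} with $z=X_t$ and $y=Y_t$ gives
\[
\E D_s(X_s,Y_s)-\E D_t(X_t,Y_t)\le\E\KL(P^{X_t}_{s,t}\,|\,Q^{X_t}_{s,t})=\KL(\mu_s\,|\,\nu_s)-\KL(\mu_t\,|\,\nu_t),
\]
where the equality is the chain rule. The claim follows by induction.

We have $\KL(\mu_t\,|\,\nu_t)=\E V_t(X_t)-h(X_t)$ and
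\[
D_t(\bar Z,Y_t)=D_t(X_t,Y_t)+V_t(\bar Z)-V_t(X_t)-\nabla V_t(Y_t)\cdot M.
\]
Moreover $\nabla V_t(Y_t)=\E[B_t\mid X_t]/t-w_t$, and $w_t$ is $\cH$-measurable. Therefore
\begin{equation}\label{eq:D}
\E D_t(\bar Z,Y_t)\le\E V_t(\bar Z)-h(X_t)-\frac{\E\,B_t\cdot v_t}t+\E\,w_t\cdot v .
\end{equation}

\textbf{(Step 2. The optimal coupling.)} Put $\tau=t-r\ge t/2$ and $H=B_t-B_r$. Then $X_t=Z_r-v+H$ and $\bar Z-Z_r=H-(v-M)$. From the density of $Q^{\bar Z}_{r,t}$, and since $\E\,H\cdot v=0$, the first term of $\Theta_t$ equals
\[
I(Z_r;X_t,\Xi)+h(H)+\frac{\|v-M\|^2}{2\tau}+\frac{\E\,H\cdot M}\tau-\E V_t(\bar Z).
\]
The chain rule gives
\[
I(Z_r;X_t,\Xi)=h(X_t)-h(H)-I(v;v-H\mid Z_r)+I(Z_r;\Xi\mid X_t).
\]
By \eqref{eq:immse}, $I(v;v-H\mid Z_r)\ge\mmse(v\mid Z_r,X_t)/2\tau$. Also $\E[H\mid X,v,\Xi,B_t]=\tau B_t/t$. When we add \eqref{eq:D}, the entropies and $\E V_t(\bar Z)$ cancel, and we obtain
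\begin{equation}\label{eq:three}
t\Theta_t\le t\,I(Z_r;\Xi\mid X_t)+\big(\|v-M\|^2-\mmse(v\mid Z_r,X_t)\big)_++\E\,B_t\cdot(M-v_t)+t\,\E\,w_t\cdot v .
\end{equation}

\textbf{(Step 3. Summation.)} Let $0\le\rho\le\eta$. The observation $(X_t,\Xi_{\rho/t})$ has precision $\diag(1,\rho)/t$. The observation $(Z_r,X_t,\Xi_{\rho/t})$ is equivalent to $(Z_r,v-H,\Xi_{\rho/t})$, whose precision is at most $4I/(\eta t)$. By \eqref{eq:immse2} and Lemma~\ref{lem:avg}, the first two terms of \eqref{eq:three} contribute at most
\[
\frac{W^2}{\log K}\Big(\frac12\int_0^\eta\log\frac4{\eta\rho}\,d\rho+\log\frac4{\eta^2}\Big)\le C\ell^2W^2 .
\]
Since $\E[M-v_t\mid X_t]=0$, the third term equals $-\E\,X\cdot(M-v_t)$. Up to its sign, it is the expected covariation of the conditional means of $X$ and $v$ as $b$ goes from $0$ to $\eta/t$. Write $a=1/t$ and $b=\rho a$. By Young's inequality and \eqref{eq:deriv}, it is at most
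\[
\int_0^\eta a\,\E\big[|\Gamma_{Xv}||\Gamma_{vv}|\big]\,d\rho
\le\int_0^\eta\frac a{2\sqrt\rho}\,\E\big[|\Gamma_{Xv}|^2+\rho|\Gamma_{vv}|^2\big]\,d\rho
=\int_0^\eta\frac{-a}{2\sqrt\rho}\,\frac{d}{da}m(\diag(a,\rho a))\,d\rho .
\]
By \eqref{eq:shift}, this contributes at most $\sqrt\eta\,W^2/\log K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cost}}]
We go from $P^{X_t}_{s/2,t}$ to $Q^{Y_t}_{s/2,t}$ through
\[
\pi_1=\law(X_{s/2}-X_t\mid\cH),\qquad\pi_2=\law(Z_{s/2}-\bar Z\mid\cH).
\]

\textbf{(Step 1. From $P$ to $\pi_1$.)} Talagrand's inequality and \eqref{eq:immse2} give
\[
\E W_2^2(P^{X_t}_{s/2,t},\pi_1)\le2t\,I(X_{s/2};\Xi\mid X_t)=\int_0^\eta\big[m(\diag(1,\rho)/t)-m(\diag(2K,\rho)/t)\big]d\rho .
\]
By Lemma~\ref{lem:avg}, $\Av[\E W_2^2(P^{X_t}_{s/2,t},\pi_1)]\le2\eta W^2$.

\textbf{(Step 2. From $\pi_1$ to $\pi_2$.)} Let $\cH'=\sigma(\cH,X_{s/4})$. By \eqref{eq:bridge}, $X_{s/2}-X_t=A+\sqrt\tau\xi$, where $A$ is $\cH'$-measurable, $\xi$ is independent of $(\cH',v)$, and $\tau/t$ is a constant that is at least $1/(8K)$. Also $Z_{s/2}-\bar Z=A+v-M+\sqrt\tau\xi$. We use the convexity of $W_2^2$, then Talagrand's inequality for $\cN_\tau$, and then \eqref{eq:immse}:
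\begin{align*}
\E W_2^2(\pi_1,\pi_2)&\le2\tau\,\E\KL\big(\law(v-M+\sqrt\tau\xi\mid\cH')\,\big|\,\cN_\tau\big)\\
&=\|v-M\|^2-2\tau\,I(v;v+\sqrt\tau\xi\mid\cH')\\
&\le m(\diag(1,\eta)/t)-m(\diag(4K,9K)/t).
\end{align*}
Lemma~\ref{lem:avg} with $\lambda=9K/\eta$ gives $\Av[\E W_2^2(\pi_1,\pi_2)]\le(1+C\ell^2)W^2$. This is the main term.

\textbf{(Step 3. From $\pi_2$ to $Q$.)} Note that $s<r$. Given $\cH$, couple $Z_r-\bar Z$ optimally with a vector $A_1\sim Q^{Y_t}_{r,t}$. Lemma~\ref{lem:step} gives
\[
\|Z_r-\bar Z-A_1\|^2\le2t\Theta_t,\qquad\E D_r(Z_r,Y_t+A_1)\le\Theta_t .
\]
Next, couple $\law(Z_{s/2}-Z_r\mid\cH,Z_r)$ optimally with a vector $A_2\sim Q^{Y_t+A_1}_{s/2,r}$. Lemma~\ref{lem:step} now gives
\[
\|Z_{s/2}-Z_r-A_2\|^2\le2r\,I(Z_{s/2};X_t,\Xi\mid Z_r)+2r\Theta_t .
\]
The sum $A_1+A_2$ has conditional law $Q^{Y_t}_{s/2,t}$.

Given $Z_r$, the pair $(X_t,\Xi)$ is equivalent to $(v-H,\Xi)$. This is an observation of $v$ with precision at most $3/t$, whose noise is independent of $(v,Z_r,Z_{s/2})$. By \eqref{eq:immse2},
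\[
2r\,I(Z_{s/2};X_t,\Xi\mid Z_r)\le\eta\int_0^3\big[\mmse(v\mid Z_r,\Xi_{\rho/t})-\mmse(v\mid Z_{s/2},\Xi_{\rho/t})\big]d\rho .
\]
Lemma~\ref{lem:avg} applies with $\lambda=2r/s\le K$. Altogether, $\Av[\E W_2^2(\pi_2,Q^{Y_t}_{s/2,t})]\le8\theta^2+6\eta W^2$.

\textbf{(Step 4. Conclusion.)} The bound on $\mathsf c$ follows from the triangle inequality. The means of $P^{X_t}_{s/2,t}$ and $Q^{Y_t}_{s/2,t}$ differ by $(t-s/2)w_t$, whereas $\pi_1$ and $\pi_2$ have the same mean. Hence Steps 1 and 3 alone bound $\mathsf a$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
Fix $t\in\{t_0,\dots,t_{N-1}\}$. Put $u=s+s/\eta<t$, and let $\E'$ be the conditional expectation given $(\cF_t,X_u)$.

\textbf{(Step 1. The vector $w_s$ is almost invisible at scale $u$.)} By \eqref{eq:bridge}, with $\alpha=(t-u)/(t-s)$,
\[
\tilde Y:=Y_t+X_u-X_t=Y_t+\alpha(Y_s-Y_t)+\sqrt{\alpha(u-s)}\,\xi-\alpha\Delta_t ,
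\]
where $\xi$ is independent of $\cF_s$. Without the last term, $Y_s-\tilde Y$ would have law $Q^{\tilde Y}_{s,u}$ given $(\cF_t,\tilde Y)$. That term shifts a Gaussian vector, so the chain rule gives
\[
\E\KL\big(\law(Y_s-\tilde Y\mid\cF_t,X_u)\,\big|\,Q^{\tilde Y}_{s,u}\big)\le\frac{\|\Delta_t\|^2}{2(u-s)} .
\]
Apply Lemma~\ref{lem:step} with $z=y=\tilde Y$, and then \eqref{eq:coco}. We get a vector $Y'$ such that $Y'-\tilde Y$ has conditional law $Q^{\tilde Y}_{s,u}$ and
\[
\|Y_s-Y'\|\le\|\Delta_t\|,\qquad\|\nabla V_s(Y_s)-\nabla V_s(Y')\|^2\le\frac{\|\Delta_t\|^2}{s(u-s)} .
\]
By \eqref{eq:tweedie},
\[
(u-s)\,\E'[\nabla U_s(X_s)-\nabla V_s(Y')]=\E'[(X_u-X_s)-(\tilde Y-Y')]=\E'[\Delta_t+Y'-Y_s].
\]
Hence $s\|\E'w_s\|\le(2\eta+\sqrt\eta)\|\Delta_t\|\le3\ell^2\|\Delta_t\|$.

\textbf{(Step 2. Summation.)} Since $w$ is a martingale,
\[
\E\,(w_s-w_t)\cdot v=\E\,w_s\cdot(v_s-v_u)+\E\big[\E'w_s\cdot(v_u-v_t)\big].
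\]
We expand each $w_t$ into its increments and use $\sum_{j\ge k}t_j\le2t_k$. This gives
\[
\Big|\sum_{t\in\TT}t\,\E\,w_t\cdot v\Big|\le2t_0\|w_{t_0}\|\|v_{t_0}\|+2\sum_{t\ne t_N}\Big(s\|w_s\|\|v_s-v_u\|+3\ell^2\|\Delta_t\|\|v_u-v_t\|\Big).
\]
We have $\Av[\|v_s-v_u\|^2]\le C\ell^2W^2$ by Lemma~\ref{lem:avg}, and $\sum_t\|v_u-v_t\|^2\le W^2$ by orthogonality. Finally $\E v=0$ and $\E|\Gamma_{Xv}|^2\le4R^2W^2$, so \eqref{eq:deriv} gives $\|v_{t_0}\|^2\le4R^2W^2/t_0\le\ell^2W^2$. We conclude by the Cauchy--Schwarz inequality and \eqref{eq:mart}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:structure}}]
The number $\mathsf p$ is finite, hence so is $\theta$. Lemmas~\ref{lem:theta}, \ref{lem:cost} and \ref{lem:pair} give $\theta^2\le C\ell^2W^2+C\ell W\theta$. It follows that
\[
\theta\le C\ell W,\qquad\mathsf a\le C\ell W,\qquad\mathsf c\le(1+C\ell)W.
\]
This proves the first claim. For the second, write
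\[
Y_{t_N}-X_{t_N}=(Y_{t_0}-X_{t_0})+\sum_{t\ne t_N}\big(\Delta_t-(t-s)w_t\big)+\sum_{t\ne t_N}(t-s)w_t .
\]
By \eqref{eq:mart}, the first sum has orthogonal terms, so its mean square, averaged over $t_0$, is at most $\mathsf c^2$. Since $\E\,w_t\cdot w_{t'}=\|w_t\|^2$ for $t'\le t$, that of the second sum is at most $2\mathsf a^2$.

It remains to bound the first term. If $X'$ is an independent copy of $X$ and $t\ge4R^2$, then
\[
\KL(\mu_t\,|\,\cN_t)\le\chi^2(\mu_t\,|\,\cN_t)=\E e^{X\cdot X'/t}-1\le16R^4/t^2,
\]
because $X$ is centered. The same holds for $\nu$, and Talagrand's inequality gives
\begin{equation}\label{eq:top}
\|Y_{t_0}-X_{t_0}-\E[Y_{t_0}-X_{t_0}]\|\le CR^2/\sqrt{t_*}.
\end{equation}
The expectation in \eqref{eq:top} vanishes here. In this form the bound also holds for measures that are not centered.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

\paragraph{Notation.}
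Rescale so that $s=1$ and $t=K$. Write $P=P^x_{s,t}$, $Q=Q^y_{s,t}$, $T=T_t^{x,y}$ and $c=c_t(x,y)$. For some $r\in[3/4,1)$ to be chosen, \eqref{eq:bridge} gives
\[
A=A^\circ+\sqrt\kappa\,\xi,\qquad A^\circ=\alpha(X_r-x),\qquad\alpha=\frac{t-1}{t-r},\qquad\kappa=\alpha(1-r).
\]
Thus $P=P^\circ*\cN_\kappa$ and $Q=Q^\circ*\cN_\kappa$, where $P^\circ$ and $Q^\circ$ are the dilations of $P^x_{r,t}$ and $Q^y_{r,t}$ by $\alpha$. All four measures have potentials with Hessians between $I/t$ and $CI$. By \eqref{eq:smooth},
\begin{equation}\label{eq:circ}
W_\circ:=W_2(P^\circ,Q^\circ)\le\sqrt c,\qquad\KL(P^\circ\,|\,Q^\circ)\le2c .
\end{equation}

\paragraph{(Step 1. Removing a little noise.)}
Let $P^\circ_z$ be the law of $A^\circ$ given $A=z$, and define $Q^\circ_z$ in the same way. By Talagrand's inequality and the chain rule,
\[
\E W_2^2(P^\circ_A,Q^\circ_A)\le2\kappa\KL(P^\circ\,|\,Q^\circ)\le4\kappa c .
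\]
This has two consequences. First, the means of $P^\circ_z$ and $Q^\circ_z$ differ by $\kappa g(z)$, where
\[
g(z)=\nabla\log\frac PQ(z)=\nabla V_1(y+z)-\nabla U_1(x+z).
\]
Hence
\begin{equation}\label{eq:g}
\|g(A)\|^2\le4c/\kappa .
\end{equation}
Second, $z\mapsto Q^\circ_z$ is $1$-Lipschitz for $W_2$, by Lemma~\ref{lem:step} applied to the measure $Q^\circ$. Starting from an optimal coupling of $P$ and $Q$, we get $W_\circ\le W_2(P,Q)+2\sqrt{\kappa c}$. Therefore
\begin{equation}\label{eq:excess}
W_\circ^2-W_2^2(P,Q)\le4\sqrt\kappa\,c .
\end{equation}

\paragraph{(Step 2. An entropic problem with relative bias.)}
Let $\pi_0=\law(A^\circ,A)$, and let $\pi_*$ minimize $\KL(\cdot\,|\,\pi_0)$ among the couplings of $P^\circ$ and $Q$. When $P=Q$ we have $\pi_*=\pi_0$, which is the link with deconvolution observed by Rigollet and Weed (2018). In general,
\[
\pi_*(a,a')=e^{(a\cdot a'-\varphi(a)-\psi(a'))/\kappa}P^\circ(a)Q(a')
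\]
(Nutz, 2022). The marginal constraints express $\varphi$ and $\psi$ as log-Laplace transforms, so they are convex. Both families of conditional laws of $\pi_*$ are therefore $1/t$-strongly log-concave.

Let $T^\circ$ be the Brenier map from $P^\circ$ to $Q^\circ$ and let $A'=T^\circ(A^\circ)+\sqrt\kappa\xi$, which has law $Q$. The competitor $\law(A^\circ,A')$ shows that
\begin{equation}\label{eq:klstar}
\KL(\pi_*\,|\,\pi_0)\le W_\circ^2/2\kappa .
\end{equation}
By Talagrand's inequality for $\cN_\kappa$, applied given $A^\circ$, there is a vector $A''$ with $(A^\circ,A'')\sim\pi_*$ and $\|A-A''\|\le W_\circ$. Also $\|A-A'\|=W_\circ$. By \eqref{eq:gigli} and \eqref{eq:excess}, both $A'$ and $A''$ are within $2(K\kappa)^{1/4}\sqrt c$ of $T(A)$. Put $u_*(A^\circ)=\E[A''\mid A^\circ]-A^\circ$. Then
\begin{equation}\label{eq:bias}
\|u_*(A^\circ)-(T(A)-A)\|=\big\|\E[A''-A'\mid A^\circ]+A'-T(A)\big\|\le6(K\kappa)^{1/4}\sqrt c .
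\end{equation}

\paragraph{(Step 3. A bounded number of Sinkhorn iterations.)}
For a potential $f$, let $\Lambda f(z)=\log\int e^{z\cdot a/\kappa-f(a)}da$. Define
\[
f_0=\frac{|\cdot|^2}{2\kappa},\qquad
f_{i+1}=\begin{cases}\Lambda f_i-\log P^\circ&i\text{ even},\\ \Lambda f_i-\log Q&i\text{ odd},\end{cases}
\qquad p_i^z(a)\propto e^{z\cdot a/\kappa-f_i(a)} .
\]
By induction and the covariance bound, $I/t\preceq\nabla^2f_i\preceq(C+t/\kappa^2)I$. The Sinkhorn iterates started from $\pi_0$ are $\pi_i(a,a')=P^\circ(a)p_i^a(a')$ for even $i$ and $\pi_i(a,a')=p_i^{a'}(a)Q(a')$ for odd $i$.

We recall the standard rate (L\'eger, 2021; Nutz, 2022). Put $k_i=\KL(\pi_{i+1}\,|\,\pi_i)$ and $k_i'=\KL(\pi_i\,|\,\pi_{i+1})$. Each is a relative entropy between marginals, and $\KL(\pi_*\,|\,\pi_i)=\KL(\pi_*\,|\,\pi_{i+1})+k_i$. Thus $\sum k_i\le c/2\kappa$, by \eqref{eq:circ} and \eqref{eq:klstar}. Data processing gives $k_{i+1}'\le k_i$ and $k_{i+1}\le k_i'$. Hence the second marginal $\tilde Q$ of $\pi_{2J}$ satisfies
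\[
\KL(\tilde Q\,|\,Q)=k_{2J}'\le\frac c{2\kappa J}.
\]

We pass to the plans with a stability estimate of the type proved by Chiarini et al.\ (2024). The function $\log(\pi_{2J}/\pi_*)$ is a sum of two functions of one variable with quadratic growth. So $\pi_{2J}$ minimizes $\KL(\cdot\,|\,\pi_*)$ among the couplings of $P^\circ$ and $\tilde Q$. To build a competitor, take an optimal coupling $(\tilde a',a')$ of $\tilde Q$ and $Q$, draw $a$ from $\pi_*(\cdot\mid a')$, and keep $(a,\tilde a')$. The laws $\pi_*(\cdot\mid a')$ form an exponential family with covariances at most $tI$, so
\[
\KL\big(\pi_*(\cdot\mid a')\,\big|\,\pi_*(\cdot\mid\tilde a')\big)\le\frac{t\,|a'-\tilde a'|^2}{2\kappa^2}.
\]
By the chain rule, convexity and Talagrand's inequality for $Q$,
\[
\KL(\pi_{2J}\,|\,\pi_*)\le\KL(\tilde Q\,|\,Q)+\frac t{2\kappa^2}W_2^2(\tilde Q,Q)\le\Big(1+\frac{t^2}{\kappa^2}\Big)\frac c{2\kappa J}.
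\]
Let $u(z)$ be the mean of $p_{2J}^z$ minus $z$. Talagrand's inequality for $\pi_*(\cdot\mid a)$ gives
\begin{equation}\label{eq:sink}
\|u(A^\circ)-u_*(A^\circ)\|^2\le\frac t\kappa\Big(1+\frac{t^2}{\kappa^2}\Big)\frac cJ .
\end{equation}

\paragraph{(Step 4. Evaluation with relative error.)}
In this step, constants may depend on $K$, $\kappa$ and $J$, and $i\le2J+1$. Let $\bar f_i$ and $\bar p_i^z$ be the iterates obtained when $Q$ is replaced by $P$. Up to additive constants, $\bar f_i=f_0$ for even $i$ and $\bar f_i=f_0-\log P^\circ$ for odd $i$. So $\bar p_i^z$ is the law of $A$ given $A^\circ=z$ for even $i$, and it is $P^\circ_z$ for odd $i$. The fields $b_i=\nabla f_i-\nabla\bar f_i$ satisfy $b_0=0$ and
\begin{equation}\label{eq:rec}
b_{i+1}(z)=\frac{\operatorname{mean}(p_i^z)-\operatorname{mean}(\bar p_i^z)}\kappa+g(z)\mathbf 1_{i\text{ odd}} .
\end{equation}
In particular $u=\kappa b_{2J+1}$. Define weights by
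\[
n_0=0,\qquad n_{i+1}(z)=\|n_i\|_{L^2(\bar p_i^z)}+|g(z)|\mathbf 1_{i\text{ odd}} .
\]
They are $C$-Lipschitz, because $g$ is Lipschitz and $z\mapsto\bar p_i^z$ is $1$-Lipschitz for $W_2$. The kernels $\bar p_i$ exchange $P^\circ$ and $P$, so \eqref{eq:g} gives
\begin{equation}\label{eq:weight}
\|n_{2J+1}(A^\circ)\|\le J\|g(A)\|\le C\sqrt c .
\end{equation}

We prove the following by induction on $i$: we have $|b_i|\le Cn_i$, and for every $\omega\in(0,1]$ there is an estimator $\hat b_i$, using $C(\omega)$ elementary operations, such that
\begin{equation}\label{eq:claim}
\|\hat b_i(z)-b_i(z)\|\le\omega\,n_i(z)\quad\text{for all }z .
\end{equation}
The case $i=0$ is trivial. Assume the claim for $i$, fix $z$, and put $\mathsf n=\|n_i\|_{L^2(\bar p_i^z)}$. Let $(L_\tau)_{\tau\ge0}$ be the stationary Langevin diffusion of $\bar p_i^z$, and solve
\[
\dot e_\tau=-\Phi(L_\tau,e_\tau),\qquad e_0=0,\qquad
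\Phi(a,e)=b_i(a+e)+\nabla\bar f_i(a+e)-\nabla\bar f_i(a).
\]
Since $\Phi(a,e)=\nabla f_i(a+e)-\nabla\bar f_i(a)$, the process $L+e$ is the Langevin diffusion of $p_i^z$ started from $\bar p_i^z$. The map $\Phi(a,\cdot)$ is Lipschitz and $1/t$-strongly monotone, and $|\Phi(a,0)|\le Cn_i(a)$. Hence $\|e_\tau\|+\|\dot e_\tau\|\le C\mathsf n$ for all $\tau$. Letting $\tau\to\infty$ gives $W_2(p_i^z,\bar p_i^z)\le C\mathsf n$, and so $|b_{i+1}|\le Cn_{i+1}$. By contraction of the Langevin diffusion,
\begin{equation}\label{eq:mix}
\big|\E e_\tau-\operatorname{mean}(p_i^z)+\operatorname{mean}(\bar p_i^z)\big|\le C\exp(-\tau/t)\,\mathsf n .
\end{equation}

We integrate the equation up to a time $\tau$ with a step $\mathsf h\le1$ that divides $\tau$, and with random evaluation times as in Shen and Lee (2019). Let the $\tau_j$ be independent and uniform in $[j\mathsf h,(j+1)\mathsf h]$. Set $\hat e_0=0$ and
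\[
\hat e_{j+1}=\hat e_j-\mathsf h\,\hat\Phi(L_{\tau_j},\hat e_j),
\]
where $\hat\Phi$ is $\Phi$ with $b_i$ replaced by a fresh copy of $\hat b_i$ of accuracy $\omega'$. Given $L$, the quadrature errors $\mathsf h\,\dot e_{\tau_j}-(e_{(j+1)\mathsf h}-e_{j\mathsf h})$ are independent and centered. Their partial sums thus have norm at most $C\sqrt{\tau\mathsf h}\,\mathsf n$. By \eqref{eq:claim} and the Lipschitz bounds on $\Phi$ and $n_i$,
\[
\|\hat\Phi(L_{\tau_j},\hat e_j)-\Phi(L_{\tau_j},e_{\tau_j})\|\le C\|\hat e_j-e_{j\mathsf h}\|+C(\mathsf h+\omega')\mathsf n .
\]
Gr\"onwall's lemma gives $\|\hat e_{\tau/\mathsf h}-e_\tau\|\le C(\tau)(\sqrt{\mathsf h}+\omega')\mathsf n$.

Choose $\tau$ large in \eqref{eq:mix}, and then $\mathsf h$ and $\omega'$ small. Then $\hat e_{\tau/\mathsf h}$ estimates the difference of the means with bias at most $\kappa\omega\mathsf n/2$ and variance at most $C\mathsf n^2$. We average $C/\omega^2$ independent copies and insert the result in \eqref{eq:rec}. None of these choices depends on $z$ or on $d$, so \eqref{eq:claim} holds for $i+1$.

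\paragraph{(Step 5. Conclusion.)}
Put $\tilde u=\kappa\hat b_{2J+1}(A^\circ)$. Choose $r$ close to $1$, so that $\kappa$ is small in \eqref{eq:bias}. Then choose $J$ large in \eqref{eq:sink}, and $\omega$ small in \eqref{eq:claim}. In view of \eqref{eq:weight}, we can ensure that
\[
\|\tilde u-(T(A)-A)\|^2\le\beta c/2 .
\]
In particular $\|\tilde u\|^2\le4c$. By \eqref{eq:tweedie}, the mean of $T(A)-A$ is $(t-1)(\nabla U_t(x)-\nabla V_t(y))$. Define $\hat u$ by adding this vector to $\tilde u$ and subtracting the average of $\lceil8/\beta\rceil$ independent copies of $\tilde u$, each computed from a fresh sample of $P^\circ$. Then $\E\zeta=0$ and $\E|\zeta|^2\le\beta c$. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}

We first work conditionally on $t_0$. Put
\[
e_t=\hat Y_t-Y_t,\qquad q_t=t\,\E D_t(\hat Y_t,Y_t),\qquad\tilde Y=\hat Y_s-\zeta_t .
\]
Given $\cG_t$, the increments $\tilde Y-\hat Y_t$ and $Y_s-Y_t$ are images of $X_s-X_t$ by Brenier maps, so they form a monotone pair. Lemma~\ref{lem:step} gives
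\begin{equation}\label{eq:stab}
t\,\E D_s(\tilde Y,Y_s)\le q_t,\qquad\|\tilde Y-Y_s-e_t\|^2\le2q_t,\qquad\|\tilde Y-Y_s\|\le\|e_t\| .
\end{equation}
The same lemma at level $s/2$ gives $\E c_t(X_t,\hat Y_t)\le2\E c_t(X_t,Y_t)+4q_t$. Hence
\[
\|\zeta_t\|^2\le2\beta\,\E c_t(X_t,Y_t)+q_t/4+\delta'^2 .
\]
By \eqref{eq:coco}, $D_s(z+\zeta,y)\le2D_s(z,y)+|\zeta|^2/s$. Therefore $q_s\le2q_t/K+\|\zeta_t\|^2$. We sum over $t$, using $K\ge8$ and $q_{t_0}\le\|e_{t_0}\|^2/2$:
\[
\sum_tq_t+\sum_t\|\zeta_t\|^2\le C\Big(\|e_{t_0}\|^2+\beta\sum_t\E c_t(X_t,Y_t)+N\delta'^2\Big).
\]
Finally $e_s=(\tilde Y-Y_s)+\zeta_t$ and $e_t$ is $\cG_t$-measurable, so \eqref{eq:stab} gives
\[
\|e_s\|^2\le\|e_t\|^2+2q_t+2\|\zeta_t\|^2+2\delta'\|e_t\| .
\]
We sum these inequalities, average over $t_0$ and apply Theorem~\ref{thm:structure}. The maximum $\mathsf e$ in the statement then satisfies
\[
\mathsf e^2\le C\big(\|e_{t_0}\|^2+\beta W_2^2(\mu,\nu)+N\delta'^2\big)+2N\delta'\mathsf e,
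\]
which gives the result. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bary}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $C_0$ be a large universal constant. Choose $K$ so that $\ell\le\varepsilon/C_0$, and put
\[
\beta=(\varepsilon/C_0)^2,\qquad t_*=4KR^2+C_0^2R^4/\delta^2 .
\]
Let $N$ be the least integer such that $d\,t_*K^{1-N}\le(\delta/C_0)^2$. Then $N\le C\log(dR/\delta)$. Put $\delta'=\delta/(C_0N)$.

We run the algorithm of Section~\ref{sec:impl}, using Proposition~\ref{prop:block} with parameter $\beta/2$. In units where $s=1$, a block is a composition of $C(\varepsilon)$ elementary operations, each of them $C(\varepsilon)$-Lipschitz in its arguments. For the Langevin paths this is meant under the synchronous coupling. So if each operation is carried out with $L^2$ error $\delta'/(C(\varepsilon)\sqrt s)$ in these units, then $\hat u$ changes by at most $\delta'/2$ in $L^2$, in the original units. The hypotheses of Proposition~\ref{prop:stab} follow.

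The vector $-t_0\nabla V_{t_0}(0)$ is the mean of $\nu$ reweighted by $e^{-|\cdot|^2/2t_0}$. It is within $CR^3/t_0$ of the mean of $\nu$, and the same holds for $\mu$. We compute these two vectors with error $\delta'$. Then \eqref{eq:top} gives $\|\hat Y_{t_0}-Y_{t_0}\|\le C\delta/C_0$.

Since $Y_{t_N}\sim\nu*\cN_{t_N}$ given $t_0$, there is $Y\sim\nu$ with $\|Y-Y_{t_N}\|\le\delta/C_0$. Also $\|X-X_{t_N}\|\le\delta/C_0$. The two estimates now follow from Theorem~\ref{thm:structure} and Proposition~\ref{prop:stab}, because the final projection can only decrease $|\hat Y-Y|$.

For the running time, rescale so that $R=1$. There are $C(\varepsilon)N$ elementary operations, and the Langevin paths involve only $\mu$. All noise levels and accuracies, and their inverses, are bounded by $C(\varepsilon)\,\mathrm{poly}(d,1/\delta)$. So are the second moments of all arguments, by Proposition~\ref{prop:stab} and the bounds $|\nabla U_t(x)|,|\nabla V_t(x)|\le(|x|+1)/t$. The routines of Section~\ref{sec:impl} depend polylogarithmically on the norms of their arguments. Their expected cost is therefore $C(\varepsilon)\,\mathrm{poly}(d,1/\delta)$.
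\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bary}}]
We apply Theorem~\ref{thm:main} with $\varepsilon$ and $\delta$ divided by a constant. All outputs lie in $B(0,R)$, so it suffices to sample $X$ within total variation distance $\delta^2/(CR^2)$.

(i) We have $W_2(\mu_1,\mu_2)\le\|X-Y\|$, so $\|X-\hat Y\|$ approximates $W_2(\mu_1,\mu_2)$ from both sides. We estimate its square by averaging $CR^4/\delta^4$ independent runs.

(ii) Assume $\lambda_2\le\lambda_1$, and return $\lambda_1X+\lambda_2\hat Y$. Since $\sqrt{\cB}$ is $1$-Lipschitz,
\[
\cB(\hat b)^{1/2}\le\sqrt{\lambda_1\lambda_2}\,\|X-Y\|+\lambda_2\|\hat Y-Y\|\le\sqrt{\lambda_1\lambda_2}\,\big(\|X-Y\|+\|\hat Y-Y\|\big).
\]

(iii) Draw an index $j$ with probability $\lambda_j$, draw $X\sim\mu_j$, and transport $X$ to each $\mu_i$. Then $G(\gamma)\le\sum\lambda_i\|X-Y_i\|^2$. We conclude with the inequality $\sum_{i,j}\lambda_i\lambda_jW_2^2(\mu_i,\mu_j)\le2\sigma^2$, which follows from the second expression of $G$.
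\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

Consider 3-CNF formulas with $m$ clauses, in which each clause has three distinct variables and each variable occurs five times. By Feige (1998), there is $\rho>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which at most $(1-\rho)m$ clauses can be satisfied.

\paragraph{(Step 1. Two discrete measures.)}
Fix an alphabet of size $q\ge14/\rho$. To each of the $3m$ occurrences of a variable we attach $q^5$ coordinates, which encode a word of five letters by a basis vector. Thus $d=3q^5m$.

Under $\mu$, each variable receives an independent uniform $5\times5$ array of letters. Its $j$-th occurrence carries row $j$ if it is positive and column $j$ if it is negated. Under $\nu$, each clause receives an independent uniform word, which its three occurrences carry. Call an occurrence \emph{matched} if it carries the same word in $X$ and in $Y$. If $\mathsf m$ occurrences are matched, then $|X-Y|^2=6m-2\mathsf m$.

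\paragraph{(Step 2. The gap.)}
Suppose that the formula is satisfiable. Fix a satisfying assignment, select a true literal in each clause, and give the clause the word carried by that occurrence. For each variable, the selected words are distinct rows or distinct columns. They are therefore independent and uniform, and we have built a coupling. So $W_2^2\le4m$.

Suppose now that at most $(1-\rho)m$ clauses can be satisfied, and consider any coupling. Call a pair of occurrences \emph{bad} in either of two cases:
\begin{itemize}
\item they lie in one clause and carry the same word in $X$;
\item they are a positive occurrence $j$ and a negated occurrence $j'$ of one variable, and in $Y$ letter $j'$ of the first equals letter $j$ of the second.
\end{itemize}
Each condition involves only one marginal and has probability at most $1/q$. The expected number of bad pairs is thus at most $7m/q$.

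Two matched occurrences that lie in one clause, or that contradict each other, form a bad pair. If we delete one occurrence from each bad pair, the remaining matched occurrences are consistent literals in distinct clauses. Hence $\E\mathsf m\le(1-\rho)m+7m/q$, and $W_2^2\ge(4+\rho)m$. The same argument gives $W_2^2\ge3m$ for every formula.

\paragraph{(Step 3. Smoothing.)}
Replace each coordinate $a\in\{0,1\}$ by an independent Gaussian variable with mean $a$ and variance $\tau$, conditioned on $[-1,2]$. This changes $W_2$ by at most $C\sqrt{\tau d}$, so the gap survives for a small constant $\tau$. The new measures are block products, with one block per variable for $\mu$ and one per clause for $\nu$. This proves the first claim.

\paragraph{(Step 4. Barycenters.)}
Suppose that we can sample $Z\sim\hat b$ with $\cB(\hat b)\le(1+\varepsilon_0)^2W^2/4$, where $W=W_2(\mu,\nu)$. Projecting onto $[-1,2]^d$ does not increase $\cB$, so we may assume that $Z$ lies in this cube. Gluing optimal couplings gives $X\sim\mu$ and $Y\sim\nu$ such that
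\[
\tfrac14\|X-Y\|^2+\big\|Z-\tfrac12(X+Y)\big\|^2=\cB(\hat b).
\]
Thus $W\le\|X-Y\|\le(1+\varepsilon_0)W$ and $\|Z-\frac12(X+Y)\|\le\sqrt{\varepsilon_0}\,W$, for $\varepsilon_0\le1$. By the parallelogram identity,
\[
\big|W^2-\big(2\|X\|^2+2\|Y\|^2-4\|Z\|^2\big)\big|\le C\sqrt{\varepsilon_0}\,d .
\]
The three second moments can be estimated from samples. Since $d/m$ is a constant, this decides the gap problem when $\varepsilon_0$ is small enough. \qed

\end{document}
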